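# Short Proofs of the Cut-Set Gap and of NP-Hardness in Secure Network Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Ho and Kliewer showed that the cut-set bound need not be achievable against a wiretapper of unknown location if only some links are vulnerable or if link capacities are unequal. Their example has cut-set bound 2. They excluded rate 2 by a case analysis and obtained the upper bound 5/3 by computer. We derive the bound 5/3 by hand from three short inequalities. The proof covers arbitrary block codes with vanishing error and private randomness at every node. In this model, an explicit code shows that 5/3 is the exact secrecy capacity of the example. The same idea gives a gap on a five-node network with a one-line converse. We also give a direct proof of their theorem that computing the secrecy capacity is NP-hard when the number of wiretapped links is part of the input.

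**Index Terms.** Secrecy capacity, network coding, wiretap network, cut-set bound, NP-hardness.

## I. Introduction

In secure network coding, a source sends a message across a network while an adversary listens on one set of links from a prescribed collection. If the users know the set, they can route around it, and the rate they are then guaranteed is called the cut-set bound. The question is whether they can reach this rate without knowing the set.

The subject goes back to Shannon [1] and Wyner [2], and to the coset codes of Ozarow and Wyner [3]. Cai and Yeung [4] introduced the network problem. They showed that the cut-set bound is achievable when all links have equal capacity and any $k$ can be wiretapped; see [5] for a treatment by coset codes. Cui, Ho and Kliewer [6] proved that this fails if either assumption is dropped. Building on Wood [7], they also showed that the capacity is NP-hard to compute. Related work includes reductions from multiple-unicast coding [8], [9], bounds that account for backward links [10], and a numerical study of two-layer networks [11].

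The main theorem of [6], Theorem 2 there, states that rate 2 is unachievable on a particular network with cut-set bound 2. Its proof follows keys to the last layer of the network and splits into three cases according to where they are injected. The stronger bound 5/3 is obtained in [6] with an information inequality prover, and a code of rate 1 is given. We know of no other proof for this network.

In this paper we prove the bound 5/3 directly. The idea is to measure what a wiretap set reveals about the *whole output of the source*. Secrecy bounds this quantity from above, and decodability bounds it from below. The proof has no cases, does not track keys, and does not use the structure of the network beyond the vulnerable links. It appears in Sections III and IV. Section V proves NP-hardness with one coset code, in place of the multicast construction and augmenting-path argument of [6]. The Appendix, which the rest of the paper does not need, shows that 5/3 is achievable.

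## II. Network Model and Problem Formulation

We use the model of [6]. A network is a directed acyclic graph, possibly with parallel links, with a source $s$ and a sink $d$. In all our networks $s$ has no incoming links. At blocklength $n$, a link of capacity $c$ carries $nc$ bits.

The source holds a uniform message $M$ of $nR$ bits. Every node has private randomness, and these random variables and $M$ are mutually independent. A node's outgoing signals are arbitrary functions of its incoming signals, its randomness and, at the source, the message.

Let $\mathcal W$ be the collection of wiretap sets. A rate $R$ is achievable if there are codes whose error probability tends to zero and for which the signals on each $\mathcal A\in\mathcal W$ are independent of $M$. The secrecy capacity $C$ is the supremum of the achievable rates. If the code may depend on $\mathcal A$, we write $C_{\rm kn}$ for the capacity under the worst $\mathcal A$. Clearly $C\le C_{\rm kn}$.

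As in [6], there are two special cases.

1. **Scenario 1.** All links have unit capacity, and any $k$ links from a given set of *vulnerable* links can be wiretapped.
2. **Scenario 2.** Capacities may differ, and any $k$ links can be wiretapped.

Following [6], [7], we turn a Scenario 1 network $\mathcal G$ into a Scenario 2 network $\mathcal G^{(N)}$ with the same $k$. Each link that is not vulnerable is replaced by $N$ parallel *thin* links of capacity $1/N$. A code for $\mathcal G^{(N)}$ is also a code for $\mathcal G$, and the wiretapper keeps all of its former choices. Hence

$$C(\mathcal G^{(N)})\le C(\mathcal G),\qquad C_{\rm kn}(\mathcal G^{(N)})\le C_{\rm kn}(\mathcal G). \tag{1}$$

## III. Cut-Set Bound and Source Key Bound

### A. Cut-Set Bound

By the max-flow min-cut theorem, the cut-set bound of [6] is

$$B=\min_{\mathcal A\in\mathcal W}\operatorname{maxflow}(\mathcal G-\mathcal A).$$

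Routing around $\mathcal A$ gives $C_{\rm kn}\ge B$. We never use $B$ as an upper bound, since it can be exceeded when keys cross a cut backward [10].

### B. Source Key Bound

Fix a code. Let $Z$ denote all signals leaving $s$, let $Y$ denote all signals entering $d$, and put

$$\mu=I(M;Y).$$

Fano's inequality gives $nR\le\mu+o(n)$, so for a converse it suffices to bound $\mu$. We use two observations.

First, $\mu\le I(M;Z)$ by data processing. So any collection $T$ of signals that is independent of $M$ satisfies

$$I(Z;T)\le I(M,Z;T)=I(Z;T\mid M)\le H(Z\mid M)\le H(Z)-\mu. \tag{2}$$

In words, the wiretapper learns no more about $Z$ than the amount of key the source has room to send.

Second, every signal is a function of $Z$ and the randomness of the non-source nodes upstream of it, including the tail of its link. That randomness is independent across nodes and independent of $(M,Z)$. Therefore, if two collections of signals $T,T'$ have no common upstream node other than $s$, then

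$$(M,T')\to Z\to T\quad\text{is a Markov chain.} \tag{3}$$

## IV. Unachievability of the Cut-Set Bound

### A. Restricted Wiretap Set (Scenario 1)

A small example shows the idea. Take five nodes and the seven unit links

$$(s,a),\ (s,b),\ (a,c),\ (b,c),\ (a,d),\ (b,d),\ (c,d).$$

The wiretapper may observe either $(a,d)$ or $(b,d)$, which carry $S_1$ and $S_2$. Either link can be bypassed through $c$, so $B=2$. But secrecy, (3) and (2) give

$$\mu-n\le I(M;S_1,S_2)=I(M;S_2\mid S_1)\le I(Z;S_2)\le 2n-\mu,$$

so $C\le3/2$.

Equality holds. With $n=2$, three message bits and a key bit $K$, send $(K,M_1)$ to $a$ and $(M_2+K,M_3)$ to $b$. Forward the first bit of each pair directly to $d$ and the second through $c$.

We now turn to the network $\mathcal G_0$ of [6, Fig. 5], which we write out from the dependence constraints listed in [6, Eq. (6)]. All links have unit capacity. The source has links to nodes $a,b,c$, and nodes $e,f,g$ have links to the sink. There are five middle links $(t_i,h_i)$, carrying signals $S_i$, and any three of them can be wiretapped. The remaining links are as follows.

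| Middle link $i$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Nodes with a link to $t_i$ | $a,c$ | $a$ | $a,b$ | $b$ | $c$ |
| Nodes with a link from $h_i$ | $e,g$ | $e,f$ | $e$ | $f,g$ | $g$ |

**Theorem 1.** *The network $\mathcal G_0$ has $B=C_{\rm kn}=2$ and $C\le5/3$.*

*Proof.* By data processing, $\mu\le I(M;S_1,\dots,S_5)$. Omitting one $S_i$ lowers the right side by at most $n$.

The only non-source node upstream of $t_5$ is $c$, which does not feed links 2, 3, 4. The only one upstream of $t_4$ is $b$, which does not feed links 1, 2, 5. So (3) gives the Markov chains

$$(M,S_2,S_3,S_4)\to Z\to S_5,\qquad (M,S_4)\to Z\to(S_1,S_2,S_5). \tag{4}$$

Omitting $S_1$ in the first line below and $S_3$ in the second, we get

$$\mu-n\le I(M;S_2,S_3,S_4,S_5)=I(M;S_5\mid S_2,S_3,S_4)\le I(Z;S_5), \tag{5}$$

$$\mu-n\le I(M;S_1,S_2,S_4,S_5)=I(M;S_1,S_2\mid S_4,S_5)\le I(Z;S_1,S_2\mid S_5). \tag{6}$$

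The equalities follow from secrecy. The last step of each line is data processing along (4), in the form $I(M;T\mid T')\le I(M,T';T)\le I(Z;T)$. In (6) this is applied conditionally on $S_5$, which preserves the second chain.

Add the two lines and apply (2) to the wiretap set $\{1,2,5\}$:

$$2(\mu-n)\le I(Z;S_1,S_2,S_5)\le3n-\mu. \tag{7}$$

Hence $\mu\le5n/3$, and $C\le5/3$.

It remains to evaluate $B$ and $C_{\rm kn}$. In each row of the table the five sets are distinct and nonempty, so any two of them have distinct representatives. Thus any two middle links lie on two link-disjoint $s$–$d$ paths, and $B\ge2$. Conversely, if three middle signals are jointly independent of $M$, omitting the other two gives $\mu\le2n$. So $2\le B\le C_{\rm kn}\le2$. ∎

The chains (4) also follow directly from lines (15) and (16) of [6, Eq. (6)]. They are all that the bound 5/3 uses from the table.

### B. Unequal Link Capacities (Scenario 2)

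The passage to Scenario 2 is the one in [6], which we include for completeness.

**Theorem 2.** *Let $N\ge4$. If any three links of $\mathcal G_0^{(N)}$ can be wiretapped, then*

$$C\le5/3<2-1/N\le B\le C_{\rm kn}.$$

*Proof.* The bound on $C$ follows from (1) and Theorem 1. To bound $B$, delete three links. If at most one is thin, a flow of at least $2-1/N$ remains by Theorem 1.

Otherwise at most one middle link is deleted, so one of the triples $\{1,2,3\}$, $\{1,2,4\}$, $\{3,4,5\}$ survives. Each triple has distinct representatives in both rows of the table, and so supports a flow of 3 in $\mathcal G_0$. A flow of at least $3-3/N\ge2$ remains. ∎

## V. NP-Hardness

We reduce from the NP-complete problem of deciding whether a simple graph $\mathcal H$ has a clique of size $r$ [12]. The network is a unit-capacity variant of the one used in [6], [7].

Let $V$ be the vertex set of $\mathcal H$. Add a vertex $0$ adjacent to all of $V$, and let $E$ be the edge set of the enlarged graph. Put

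$$t=\binom{r+1}{2},\qquad k=|E|-t.$$

We may assume $k\ge1$, since otherwise $\mathcal H$ has an $r$-clique only if it is itself $K_r$.

The network $\mathcal G$ has the following unit links:

- $(s,i_e)$ for each $e\in E$;
- $(i_e,j_v)$ for each $e\in E$ and each endpoint $v\ne0$ of $e$;
- $(j_v,d)$ for each $v\in V$.

The links leaving $s$ are the vulnerable ones. A wiretap set is therefore specified by the set $F\subseteq E$ of $t$ edges that it does not observe.

**Lemma 1.** *If $\mathcal H$ has an $r$-clique, then $C_{\rm kn}(\mathcal G)\le r$.*

*Proof.* Let $Q$ be the clique, and let $F$ consist of the edges inside $Q\cup\{0\}$. Let $T$ comprise the wiretapped signals and the randomness of all non-source nodes. That randomness is independent of $(M,Z)$, so $T$ is independent of $M$. For $v\notin Q$, no edge of $F$ meets $v$, so $T$ determines the signal on $(j_v,d)$. Hence $\mu\le I(M;Y\mid T)\le rn$. ∎

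**Lemma 2.** *If $\mathcal H$ has no $r$-clique, then $C(\mathcal G)\ge r+1$, and $C(\mathcal G^{(N)})\ge r+\frac12$ for $N=2k(r+1)$.*

*Proof.* We first show that every set $F$ of $t$ edges contains a forest with $r+1$ edges. This is the standard count relating cliques to minimum $k$-cuts; cf. [13]. Let the $i$-th component of $F$ have $r_i+1$ vertices, so that a spanning forest has $\sum r_i$ edges. If $\sum r_i\le r$, then

$$t=|F|\le\sum_i\frac{r_i(r_i+1)}2\le\frac{r+1}2\sum_i r_i\le t.$$

Equality forces $F$ to be a complete graph on $r+1$ vertices. This gives an $r$-clique in $\mathcal H$, a contradiction.

Let $D$ be the $V\times E$ incidence matrix over $GF(2^n)$, with no row for vertex $0$. The columns of a forest are independent, because every nonempty subforest has a leaf other than $0$. So each column submatrix $D_F$ has rank at least $r+1$.

For large $n$ there is an $(r+1)\times|V|$ matrix $P$ such that every $PD_F$ has rank $r+1$. Indeed, for each $F$ some maximal minor of $PD_F$ is a nonzero polynomial in the entries of $P$. The product of these minors takes a nonzero value once $2^n$ exceeds its degree.

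We now use a coset code [3], [5]. Given $M\in GF(2^n)^{r+1}$, the source draws $x\in GF(2^n)^E$ uniformly subject to $PDx=M$ and sends $x_e$ to $i_e$, which forwards it. Each $j_v$ sends the sum of its inputs. The sink receives $Dx$ and applies $P$. Since $x$ is uniform and $PD_F$ is onto, $M$ remains uniform given the coordinates of $x$ outside $F$. Thus $C(\mathcal G)\ge r+1$.

On $\mathcal G^{(N)}$ we run the same code and protect the thin links with local keys, as suggested in [10, Lemma 2], using polynomial secret sharing [14], [15]. Take $n=(N-k)\ell$ with $\ell$ large, and write the signal of each replaced link as $N-k$ elements of $GF(2^\ell)$. Its tail forms a polynomial of degree less than $N$ that has these as its high coefficients and $k$ fresh uniform keys as its low coefficients. It sends the values at $N$ distinct points on the $N$ thin links, and the head interpolates.

By the invertibility of Vandermonde matrices, any $k$ of these values are uniform whatever the signal is. Different bundles use independent keys. The wiretapper therefore sees at most $k$ coordinates of $x$, together with symbols independent of $x$, and learns nothing about $M$. The code fits in blocklength $N\ell$ and has rate $(r+1)(1-k/N)=r+\frac12$. ∎

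Both networks can be built in polynomial time; the reduction does not need to find $P$. By the two lemmas and (1), in either network $C$ and $C_{\rm kn}$ are both at most $r$ if $\mathcal H$ has an $r$-clique, and both at least $r+\frac12$ otherwise. This proves the following result, which contains [6, Theorem 3].

**Theorem 3.** *In each of Scenarios 1 and 2, with $k$ part of the input, it is NP-hard to compute the secrecy capacity of an acyclic network with one source and one sink. This holds for an unknown wiretap set and for a known one.*

## VI. Conclusion

The gap found by Cui, Ho and Kliewer arises entirely between the source and the vulnerable links. A signal that shares no intermediate node with certain other signals can add to their information about the message only by revealing part of the source output. The source must cover what a wiretap set reveals with its own keys, and these keys compete with the message for its outgoing capacity. On both Scenario 1 examples of Section IV, this accounting gives the exact secrecy capacity.

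## Appendix: A Code of Rate 5/3

We show that $C(\mathcal G_0)=5/3$. The code injects and cancels keys at intermediate nodes, as proposed in [6].

Take $n=6$, so that each link carries three symbols of $GF(4)=\{0,1,\omega,\omega^2\}$. We use three rounds with independent messages and keys. In each round, every link not leaving $s$ carries at most one symbol. Each $t_i$ adds its inputs, and each $h_i$ forwards $S_i$. Put

$$w_1=(1,0),\quad w_2=(0,1),\quad w_3=(1,1),\quad w_4=(1,\omega),\quad w_5=(1,\omega^2).$$

Any two of these vectors form a basis, and $w_1+w_2+w_3=0$.

*Rounds 1 and 2.* The message is $m\in GF(4)^2$. The source draws $z\in GF(4)^5$ uniformly subject to $\sum z_iw_i=m$, with $z_3=0$ in round 1 and $z_1=0$ in round 2. Omitting the coordinate fixed at zero, it sends $z_1,z_2$ to $a$, sends $z_3,z_4$ to $b$, and sends $z_5$ to $c$. Each $z_i$ is passed to $t_i$, and node $a$ adds one uniform key $u$ on all three of its outgoing links. Thus

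$$S=z+u\,(1,1,1,0,0).$$

This vector is uniform on $GF(4)^5$ and satisfies $\sum S_iw_i=m$. Since any two $w_i$ form a basis, any three $S_i$ are independent of $m$.

To decode, write $w_1=\alpha w_3+\gamma w_5$ and $w_4=\beta w_2+\delta w_5$. Then

$$m=(S_3+\alpha S_1)\,w_3+(S_2+\beta S_4)\,w_2+(S_5+\gamma S_1+\delta S_4)\,w_5,$$

and nodes $e,f,g$ send these three coefficients, respectively.

*Round 3.* This round uses additive splitting, as in the one-symbol schemes of [16], [17]. The source sends $m\in GF(4)$ to $c$. Nodes $a,b,c$ draw uniform keys $u,v,y$, respectively. Node $a$ sends $u$ to $t_1$ and $t_3$. Node $b$ sends $v$ to $t_3$ and $t_4$. Node $c$ sends $m+y$ to $t_1$ and $y$ to $t_5$. Thus

$$S=(m+y+u,\ 0,\ u+v,\ v,\ y).$$

The symbols $S_1,S_3,S_4,S_5$ are jointly uniform and sum to $m$. The wiretapper misses at least one of them, so its view is independent of $m$. Nodes $e,f,g$ send $S_1+S_3$, $S_4$ and $S_5$, and the sink adds them.

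The three rounds place $(2,1,1)$, $(1,2,1)$ and $(0,0,1)$ symbols on the links from $s$ to $(a,b,c)$, for a total of three on each. They deliver five message symbols with perfect secrecy, so the rate is $5/3$. ∎
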